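\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PZ}{\mathsf{Z}}
\newcommand{\PX}{\mathsf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Synthesis of MCMC and Local Resummation:\\ Signed Loop Series and Perturbed Ferromagnets in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loop Calculus writes the error of Belief Propagation (BP) as a series over subgraphs, and Ahn, Chertkov and Shin proposed to estimate this series by Markov Chain Monte Carlo (MCMC). Their guarantee covers the 2-regular part of the series. It degrades with the average sign of the terms, which can be exponentially small even when frustration is weak. The same sign problem limits the Jerrum--Sinclair algorithm and its quantum descendants. We overcome it for all sufficiently weak local frustration. An exact resummation turns the signed series into a positive one whose loops interact, and we prove that the single-edge Metropolis chain for such interacting loops mixes in polynomial time. This gives polynomial-time approximation schemes for 2-regular loop series with exponentially small average sign, and for the full loop series of a class of non-binary models. The main consequence is that the Jerrum--Sinclair theorem is stable. Take a ferromagnetic Ising model, classical or in a transverse field, on any bounded-degree graph. Add arbitrary real, local, spin-flip symmetric terms of small constant strength. Then a classical randomized algorithm approximates the partition function to relative error $\varepsilon$ in time $\mathrm{poly}(n,\beta,1/\varepsilon)$, at every inverse temperature $\beta$. The added terms may be frustrated, many-body and non-stoquastic, and critical points are included.
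\end{abstract}

\section{Introduction}

The central computational task for a graphical model (GM) is to evaluate its partition function. BP gives a fast estimate, and Loop Calculus \cite{CC} expresses the remaining multiplicative error as a loop series (LS). For planar binary models the 2-regular part of the LS is a Pfaffian \cite{CCT}. Ahn, Chertkov and Shin \cite{ACS} proposed to treat general graphs by sampling the terms of the LS. For the 2-regular LS they sample according to absolute weights and then average the signs, so their running time is polynomial only if the average sign is at least $1/\mathrm{poly}(n)$. For the full LS they give a heuristic.

Some restriction is unavoidable, because the Ising partition function with arbitrary signs is NP-hard to approximate \cite{JS}. The relevant known algorithms are of two kinds. Those of the first kind work at all temperatures but need every interaction to satisfy an exact sign condition. They include the Jerrum--Sinclair algorithm for ferromagnets \cite{JS} and its successors \cite{CGHT,FGZ}, the algorithms for windable or Lee--Yang factors \cite{McQ,LSS}, and the algorithms of Bravyi \cite{Bravyi} and Bravyi and Gosset \cite{BG} for stoquastic quantum ferromagnets; see also \cite{WBGL}. Those of the second kind tolerate generic perturbations but work deep inside a phase: at high temperature \cite{MM}, at low temperature \cite{HPR,HM}, at weak coupling \cite{MW}, or in a field that is large compared with the temperature \cite{YK}. Neither kind covers, for example, the cubic-lattice ferromagnet near its critical temperature with a tiny antiferromagnetic coupling between second neighbors.

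In this paper we give an algorithm that both works at all temperatures and tolerates generic perturbations. There are two challenges. The first is to cancel the negative terms. We reroute each perturbing interaction along ferromagnetic edges and add up all terms that yield the same subgraph. The new weights are positive, but they no longer factorize over edges. The second challenge, which is the main one, is mixing. The canonical paths of \cite{JS,ACS} exchange loops between two configurations and rely on the product of the two weights being conserved. When loops interact, each exchange alters this product, and the changes can accumulate to $e^{\Omega(n)}$. We restore exact conservation by writing the product as a nonnegative mixture of parity constraints on disjoint connected clusters. Loops are then cut and reconnected inside the clusters so that every constraint is respected.

We first apply the sampler to the two series of \cite{ACS}. The 2-regular LS can be approximated in polynomial time whenever its negative edges have sufficiently strong positive detours, however small the average sign is. The full LS can be approximated for spin-flip symmetric non-binary models in which one mode dominates the BP correlations, however strong that mode is.

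We then turn to the main application, Theorem~\ref{thm:main}. It covers every sufficiently small real, local, spin-flip symmetric perturbation of a ferromagnetic transverse-field Ising model of bounded degree. The permitted strength per term depends on neither the system size nor the temperature. In a longitudinal field bounded away from zero, the symmetry is not needed. Ground energies are obtained to inverse-polynomial additive error.

Several ingredients come from earlier work. The Markov chain and the unwinding of loops are from \cite{JS}. Decomposing a product of two weights according to how strands are paired is McQuillan's idea of winding \cite{McQ}, which treats one vertex factor at a time. Adding independent edges to an even subgraph is familiar from random currents and random even graphs \cite{Aiz,GJ}. Positivity of polymer sums at small negative activities is classical \cite{KP,SS}, and we evaluate such sums by the method of \cite{Bar,PR,HPR}. Grouping terms to cancel signs has been used for particular quantum models \cite{CW,Hen}. The new steps are the pair decomposition for interacting loops, the paths that go with it, and the resummations that reduce signed models to it.

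In summary, the tractability of the ferromagnetic Ising model does not depend on fine tuning. To our knowledge, this is the first all-temperature approximation scheme for an open set of real, spin-flip symmetric local Hamiltonians that contains the classical and quantum Ising critical points in every dimension.

\section{Preliminaries}

\subsection{Graphical models and loop calculus}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. A pairwise GM has partition function $Z=\sum_x\prod_v\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)$, where each $x_v$ ranges over an alphabet of bounded size. Suppose that a BP fixed point is given, with beliefs $\tau_v>0$ and $\tau_{uv}$ and with Bethe approximation $Z_{\rm Bethe}$. Loop Calculus \cite{CC} states that
\begin{equation}\label{eq:loop}
Z_{\rm Loop}:=\frac{Z}{Z_{\rm Bethe}}=\EE_\tau\prod_{e\in E}(1+K_e),\qquad K_{uv}:=\frac{\tau_{uv}(x_u,x_v)}{\tau_u(x_u)\tau_v(x_v)}-1,
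\end{equation}
where the $x_v\sim\tau_v$ are independent. Expanding the product gives the full LS. For binary models of maximum degree at most $3$, which is the setting of \cite{ACS}, its 2-regular part is
\begin{equation}\label{eq:2loop}
Z_{\text{2-Loop}}=\sum_{F\text{ 2-regular}}\ \prod_{e\in F}w_e=\EE_\sigma\prod_{uv\in E}(1+w_{uv}\sigma_u\sigma_v).
\end{equation}
Here $w_{uv}\in[-1,1]$ is the correlation coefficient of $\tau_{uv}$, and $\sigma$ is uniform on $\{\pm1\}^V$. Let $Z^\dagger_{\text{2-Loop}}$ be the same sum with $|w_e|$ in place of $w_e$. The \emph{average sign} is $Z_{\text{2-Loop}}/Z^\dagger_{\text{2-Loop}}$.

An FPRAS is a randomized algorithm that achieves relative error $\varepsilon\in(0,1)$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Real parameters are assumed to be computable to $b$ bits in time polynomial in the input size and $b$.

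\subsection{Subgraphs and polymers}

For $F\subseteq E$, let $\partial F$ be its set of odd-degree vertices. Symmetric difference is written $\oplus$. Every real function of $F$ has an expansion $h=\sum_{S\subseteq E}\hat h(S)\chi_S$, where $\chi_S(F)=(-1)^{|S\cap F|}$. We use the norm
\[
\|h\|=\sum_S|\hat h(S)|.
\]
It is submultiplicative, it is invariant under shifts $F\mapsto F\oplus z$, and $\|h\|\ge\max|h|$. If $h$ depends on $k$ edges then $\|h\|\le2^{k/2}\max|h|$, and if $k=1$ then $\|h\|=\max|h|$.

Given edge weights $t_e\in(0,1]$, put $t^F=\prod_{e\in F}t_e$ and
\[
\varphi_e(F)=\begin{cases}1,&e\in F,\\ t_e^2,&e\notin F,\end{cases}\qquad\varphi_D=\prod_{e\in D}\varphi_e .
\]
These functions measure the effect of rerouting along an edge set $P$:
\begin{equation}\label{eq:shift}
t^{F\oplus P}=t^F\,\varphi_P(F)/t^P .
\end{equation}
A \emph{polymer} is a connected subgraph $\gamma=(V_\gamma,E_\gamma)$, possibly a single vertex. We write $|\gamma|=|V_\gamma|$, and $\gamma\ni v$ if $v\in V_\gamma$. Polymers are \emph{disjoint} if they share no vertex.

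\section{Estimating resummed series via MCMC}

Each of our applications reduces to weights of the following form.

\begin{definition}
For each polymer $\gamma$, let the activity $h_\gamma(F)$ be a real function that depends only on the edges incident to $V_\gamma$. Set
\[
W(F)=t^F\Phi(F),\qquad\Phi(F)=\sum_{\mathcal G}\ \prod_{\gamma\in\mathcal G}\varphi_{E_\gamma}(F)\,h_\gamma(F),
\]
where $\mathcal G$ ranges over sets of pairwise disjoint polymers, including the empty set. We call $W$ \emph{admissible} if
\[
\sum_{\gamma\ni v}4^{|\gamma|}\|h_\gamma\|\le\frac15\qquad\text{for all }v\in V.
\]
\end{definition}

The $t_e$ need not be small. The loops may therefore be macroscopic, and only their interaction is weak.

\subsection{Sampling interacting loops}

For $0<\lambda\le1$, we sample from $\pi(F)\propto W(F)\lambda^{|\partial F|}$, defined on all $F\subseteq E$.

\begin{algorithm}[H]
\caption{Sampling interacting loops}\label{alg:sample}
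\begin{algorithmic}[1]
\State {\bf Input:} admissible $W$; fugacity $\lambda$; number of steps $T$. Set $F\leftarrow\emptyset$.
\For{$i=1\to T$}
\State Pick $e\in E$ uniformly. Set $F\leftarrow F\oplus e$ with probability $\frac12\min\{1,\pi(F\oplus e)/\pi(F)\}$.
\EndFor
\State {\bf Output:} $F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mix}
Let $W$ be admissible. Then $W(F)>0$ for all $F$, and the chain in Algorithm~\ref{alg:sample} has inverse spectral gap at most
\[
T_0=256\,mn^5(m+n)^2\lambda^{-4}.
\]
If $T\ge T_0\,(m+2n+\log\varepsilon^{-1})$, the output is within total variation distance $\varepsilon$ of $\pi$.
\end{theorem}

The bound depends on neither the degrees nor the $t_e$. The proof is in Appendix~\ref{app:mix}.

\subsection{Simulated annealing for approximating resummed series}

Put $Z_A=\sum_{\partial F=A}W(F)$. Our target is $Z_\emptyset$. We call $W$ \emph{locally computable} if, for every $U\subseteq V$ and $F\subseteq E$, the number
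\[
a_U(F)=\sum_{\gamma:\,V_\gamma=U}\varphi_{E_\gamma}(F)h_\gamma(F)
\]
can be computed to $b$ bits in time $e^{O(|U|)}$ times a polynomial in the input size and $b$.

Let $\ell_1=1+\lceil m\log t_{\min}^{-1}\rceil$ and $\ell=\ell_1+n$. As in \cite{ACS}, we first turn on the edge weights: $W_i(F)=(t^F)^{i/\ell_1}$ for $0\le i\le\ell_1$. We then turn on the interaction: for $0\le j\le n$, the weight $W_{\ell_1+j}$ has activities $(j/n)h_\gamma$. All the $W_i$ are admissible, and $W_\ell=W$.

\begin{algorithm}[H]
\caption{Approximation for $Z_\emptyset$}\label{alg:anneal}
\begin{algorithmic}[1]
\State {\bf Input:} $W$, $B$, $\varepsilon$. Set $\lambda=1/(Bn)$ and $s=\lceil800(\ell+1)\varepsilon^{-2}\rceil$.
\State For each $i=0,\dots,\ell$, draw $s$ independent samples for $W_i$ by Algorithm~\ref{alg:sample}, each with total variation error at most $1/(10s(\ell+1))$.
\State For $i<\ell$, let $Y_i$ be the mean of $W_{i+1}(F)/W_i(F)$ over the samples for $W_i$.
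\State Let $Y_\ell$ be the fraction of samples for $W_\ell$ that have $\partial F=\emptyset$.
\State {\bf Output:} $2^{m-n}\big((1+\lambda)^n+(1-\lambda)^n\big)\prod_{i=0}^{\ell}Y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:anneal}
Let $G$ have bounded degree, and let $W$ be admissible and locally computable. Suppose that $Z_A\le B^{|A|}Z_\emptyset$ for all $A\subseteq V$, where $B\ge1$. Then Algorithm~\ref{alg:anneal} estimates $Z_\emptyset$ to relative error $\varepsilon$ with probability at least $3/4$. It can be implemented in time polynomial in the input size, $B$, $\log t_{\min}^{-1}$ and $1/\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:anneal}. In the applications, the hypothesis on $Z_A$ holds because $Z_A/Z_\emptyset$ is at most a correlation function of the original model.

\section{Estimating signed loop series via MCMC}

\subsection{The 2-regular loop series}

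We treat the more general case of a ferromagnet with additional factors of any sign and any even arity. Write $\sigma^A=\prod_{v\in A}\sigma_v$. Each additional factor $a$ is specified by a number $\kappa_a\in(-1,1)$, a polymer $\gamma_a$ and a route $P_a\subseteq E_{\gamma_a}$. Every even subset of $V_{\gamma_a}$ equals $\partial P_a$ for some route.

\begin{theorem}\label{thm:classical}
Let $G$ have bounded degree and let $t_e\in(0,1]$. Suppose that
\[
\sum_{a:\,\gamma_a\ni v}8^{|\gamma_a|}c_a\le\frac16\quad\text{for all }v,\qquad\text{where }c_a=\frac{|\kappa_a|}{t^{P_a}\,(t^{E_{\gamma_a}\setminus P_a})^2}.
\]
Then there is an FPRAS for
$\EE_\sigma\prod_{uv\in E}(1+t_{uv}\sigma_u\sigma_v)\prod_a(1+\kappa_a\sigma^{\partial P_a})$.
\end{theorem}

Here and below, $\log t_{\min}^{-1}$ is counted in the input size.

\begin{corollary}\label{cor:2loop}
In \eqref{eq:2loop}, suppose that each edge $a$ with $w_a<0$ is given a path $P_a$ of positive edges joining its endpoints, and that
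\[
\sum_{a:\,P_a\text{ visits }v}\frac{8^{|P_a|+1}\,|w_a|}{\prod_{e\in P_a}w_e}\le\frac16\qquad\text{for all }v.
\]
Then there is an FPRAS for $Z_{\text{2-Loop}}$. The average sign of such an instance is at most $\prod_{a:\,w_a<0}(1-w_a^2)^{1/2}$.
\end{corollary}

With $\Omega(n)$ negative edges of constant magnitude, the average sign is thus $e^{-\Omega(n)}$, and the estimator of \cite{ACS} needs exponentially many samples. Both statements are proved in Appendix~\ref{app:classical}.

\subsection{The full loop series}

Call a BP fixed point \emph{symmetric} if each alphabet has an involution $x\mapsto\bar x$ with $\tau_v(\bar x)=\tau_v(x)$ and $\tau_{uv}(\bar x,\bar y)=\tau_{uv}(x,y)$.

\begin{theorem}\label{thm:full}
Fix $B\ge1$. Consider a pairwise GM of maximum degree at most $3$ with a symmetric BP fixed point. Suppose we are given a decomposition
\[
K_{uv}=t_{uv}f_u(x_u)f_v(x_v)+R_{uv}(x_u,x_v)
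\]
in which $f_v(\bar x)=-f_v(x)$, $\EE_\tau f_v^2=1$, $|f_v|\le B$, $t_e\in(0,1]$ and $|R_e|\le10^{-4}B^{-6}t_e^2$. Then there is an FPRAS for $Z_{\rm Loop}$, and hence for $Z$.
\end{theorem}

If $R=0$, the LS consists of the 2-regular loops with weights $t^F$. The remainder adds generalized loops of both signs. The theorem assumes nothing about the girth or the stability of the fixed point, and the BP error may be exponentially large. The proof is in Appendix~\ref{app:full}.

\section{Estimating partition functions of perturbed ferromagnets}

Place a qubit on each vertex, with Pauli matrices $\PX_v$ and $\PZ_v$. Consider
\begin{equation}\label{eq:H}
H=-\sum_{uv\in E}J_{uv}\PZ_u\PZ_v-\sum_v\Gamma_v\PX_v-\sum_v\mu_v\PZ_v+\sum_UO_U .
\end{equation}
Here $U$ ranges over the connected sets of at most $r$ vertices, and $O_U$ is a real symmetric matrix acting on the qubits in $U$.

\begin{theorem}\label{thm:main}
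For all $\Delta,r,J\ge1$ there is an $\eta>0$ with the following property. Suppose that
\begin{itemize}
\item $G$ has maximum degree at most $\Delta$;
\item $1\le J_e\le J$, $|\Gamma_v|\le J$ and $0\le\mu_v\le J$;
\item each $O_U$ has operator norm at most $\eta$;
\item each $O_U$ commutes with $\prod_v\PX_v$, unless $U$ contains a vertex with $\mu_v\ge1$.
\end{itemize}
Then for every $\beta>0$, a classical randomized algorithm estimates $\Tr e^{-\beta H}$ to relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size, $\beta$ and $1/\varepsilon$. Consequently, the ground energy of $H$ can be estimated to additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.
\end{theorem}

Without the $O_U$, the case $\Gamma=0$ is due to Jerrum and Sinclair \cite{JS}, and the case $\mu=0$ to Bravyi \cite{Bravyi}. Taking $\Gamma=0$ and diagonal $O_U$ gives classical GMs with frustrated multi-spin interactions, including the example in the introduction. In general $H$ need not be stoquastic. For instance, adding $\eta\PX_u\PX_v$ on edges and $\eta\PZ_u\PZ_w$ on second neighbors creates positive off-diagonal entries in both the $\PZ$ basis and the $\PX$ basis. The total perturbation may have norm of order $\eta n$, so it may change the partition function by an exponential factor.

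The proof, in Appendix~\ref{app:main}, cuts imaginary time into slabs of constant length and resums each slab exactly. A slab of constant length leaves enough time for a positive process of higher order to dominate a negative process of first order. An infinitesimal Trotter step would not.

\section{Conclusion}

We have shown that a weak local sign problem in a loop series can be removed exactly, and that MCMC remains rapidly mixing afterwards. This extends the guarantee of \cite{ACS} to exponentially small average signs and to a class of full loop series. It also extends the Jerrum--Sinclair theorem to a neighborhood of the bounded-degree classical and quantum Ising ferromagnets. The constant $\eta$ is small and the polynomials are large; we have not optimized either. Perturbations with complex entries, and the sampling of spin configurations, remain open.

\appendix

\section{Two standard estimates}

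Consider a finite family of \emph{items} $a$, each with a nonempty support $V_a\subseteq V$ of size $|a|$. A multiset of items is \emph{connected} if the intersection graph of their supports is connected. The following facts are standard \cite{KP,SS}. We prove them in order to fix the constants.

\begin{lemma}\label{lem:std}
(i) Let $g_a\in\mathbb C$ satisfy $\sum_{a\ni v}2^{|a|}|g_a|\le1$ for all $v$. Let $\Xi(U)$ be the sum of $\prod g_a$ over all sets of disjoint items supported in $U$. Then $\Xi(U)\ne0$, and $|\Xi(U)/\Xi(U\setminus v)-1|\le1/2$ for $v\in U$. In particular, if the $g_a$ are real, then
\[
2^{-|U|}\le\Xi(U)\le(3/2)^{|U|}\qquad\text{and}\qquad\Xi(U\setminus A)\le2^{|A|}\,\Xi(U).
\]
(ii) Let $q_a\ge0$ satisfy $\sum_{a\ni v}2^{|a|}q_a\le c\le\log2$ for all $v$. Then the sum of $\prod_aq_a^{n_a}/n_a!$ over the connected multisets $(n_a)$ that cover a given vertex is at most $e^c-1$.
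\end{lemma}

\begin{proof}
(i) We have
\begin{equation}\label{eq:rec}
\Xi(U)=\Xi(U\setminus v)+\sum_{a:\,v\in V_a\subseteq U}g_a\,\Xi(U\setminus V_a).
\end{equation}
By induction on $|U|$, $|\Xi(U\setminus V_a)|\le2^{|a|-1}|\Xi(U\setminus v)|$. The claim follows.

(ii) Let $T_k(v)$ be $1$ plus the sum over connected multisets of at most $k$ items that cover $v$. We show by induction that $T_k(v)\le e^c\le2$. Remove the items that contain $v$. The remaining components have disjoint supports, and each covers a vertex of a removed item. For a fixed removed multiset $(n_a)$, the remainder therefore contributes at most a factor $T_{k-1}(w)\le2$ for each vertex $w$ that $(n_a)$ covers. Summing over $(n_a)$ gives $T_k(v)\le\exp(\sum_{a\ni v}2^{|a|}q_a)\le e^c$.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}

Since $|\varphi_{E_\gamma}h_\gamma|\le\|h_\gamma\|$, Lemma~\ref{lem:std}(i) gives $2^{-n}\le\Phi(F)\le(3/2)^n$. Hence $W>0$ and $\pi(\emptyset)\ge2^{-m}3^{-n}$.

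In this appendix $x,y,z$ denote edge sets. Fix $z$. A \emph{tie} is a triple $(\gamma,S,s)$, where $\gamma$ is a polymer, $S$ is a set of edges incident to $V_\gamma$ with $|S\cap z|$ even, and $s=\pm1$. A set $x$ \emph{satisfies} the tie if $\chi_S(x)=s$, and \emph{violates} it otherwise. A \emph{frame} is a pair $\theta=(\omega,\mathcal T)$, where $z\subseteq\omega\subseteq E$ and $\mathcal T$ is a set of ties whose polymers are pairwise disjoint and have $E_\gamma\subseteq\omega$. We say that $x$ \emph{fits} $\theta$ if $x\subseteq\omega$ and $x$ satisfies all ties in $\mathcal T$.

\begin{lemma}\label{lem:pair}
For every $z$ there are weights $\nu_z(\theta)\ge0$ on frames such that, for all $x\subseteq E$,
\begin{align}
\sum_\theta\nu_z(\theta)\,\one[x\text{ fits }\theta]&=W(x)W(x\oplus z),\label{eq:pairA}\\
\sum_\theta\nu_z(\theta)\,\one[x\subseteq\omega,\ x\text{ violates at most $3$ ties}]&\le(n+1)^3\,W(x)W(x\oplus z).\label{eq:pairB}
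\end{align}
\end{lemma}

\begin{lemma}\label{lem:path}
Let $L=2n(m+n)$. For every $z$ and every frame $(\omega,\mathcal T)$ there are subsets $\emptyset=z_0,z_1,\dots,z_L=z$ of $\omega$ with the following properties. Consecutive sets differ in at most one edge. For each $j$ we have $|\partial z_j\setminus\partial z|\le2$, and $|z_j\cap S|$ is odd for at most three ties $(\gamma,S,s)\in\mathcal T$.
\end{lemma}

We first deduce the theorem. The Dirichlet form of the chain is
\[
\mathcal E(f)=\frac1{4m}\sum_{F,e}\min\{\pi(F),\pi(F\oplus e)\}\,\big(f(F)-f(F\oplus e)\big)^2 .
\]
Let $D(F)$ be the sum of $(f(F)-f(F\oplus e))^2$ over those $e$ with $\pi(F\oplus e)\ge\pi(F)$. Then $\sum_F\pi(F)D(F)\le4m\,\mathcal E(f)$. Every step of a path is counted by $D$ at one of its two ends, so Cauchy--Schwarz gives
\[
\big(f(x)-f(x\oplus z)\big)^2\le2L\sum_{j=0}^LD(x\oplus z_j).
\]
Let $\mathcal Z$ be the normalizing constant of $\pi$. By \eqref{eq:pairA},
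\begin{align*}
\mathrm{Var}_\pi f&=\frac12\sum_{z,x}\pi(x)\pi(x\oplus z)\big(f(x)-f(x\oplus z)\big)^2\\
&\le\frac{L}{\mathcal Z^2}\sum_{j=0}^L\sum_{z,\theta}\nu_z(\theta)\sum_{x\text{ fits }\theta}\lambda^{|\partial x|+|\partial(x\oplus z)|}\,D(x\oplus z_j).
\end{align*}
The set $z_j$ depends only on $z$, $\theta$ and $j$, so the substitution $F=x\oplus z_j$ is injective in the inner sum. By Lemma~\ref{lem:path}, $F\subseteq\omega$ and $F$ violates at most three ties. Moreover,
\[
|\partial F|+|\partial(F\oplus z)|\le|\partial x|+|\partial(x\oplus z)|+4 .
\]
Indeed, a vertex of $\partial z$ contributes exactly $1$ to each of the two sums, and any other vertex changes its contribution only if it lies in $\partial z_j$. Summing over $\theta$ by \eqref{eq:pairB}, we obtain
\begin{align*}
\mathrm{Var}_\pi f&\le L(L+1)(n+1)^3\lambda^{-4}\sum_{F,z}\pi(F)\pi(F\oplus z)D(F)\\
&\le4mL(L+1)(n+1)^3\lambda^{-4}\,\mathcal E(f)\ \le\ T_0\,\mathcal E(f).
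\end{align*}
The chain is lazy and reversible, so its distance from $\pi$ after $T$ steps is at most $\pi(\emptyset)^{-1/2}e^{-T/T_0}$. This proves Theorem~\ref{thm:mix}.

\subsection{Proof of Lemma \ref{lem:pair}}

Write $y=x\oplus z$, and regard all quantities as functions of $x$. Note that $x\cup z=y\cup z$.

\emph{Step 1: merging the two expansions.} A term of $\Phi(x)\Phi(y)$ is a set of polymers, each labelled $x$ or $y$, in which polymers with the same label are disjoint. Split this set into connected components. The union of each component is a polymer, and these unions are disjoint. For a polymer $\gamma$, add up the weights of all possible components with union $\gamma$, and write the result as $\varphi_{E_\gamma}(x\cup z)\,g_\gamma(x)$. Then
\begin{equation}\label{eq:merge}
\Phi(x)\Phi(y)=\sum_{\mathcal G}\prod_{\gamma\in\mathcal G}\varphi_{E_\gamma}(x\cup z)\,g_\gamma(x).
\end{equation}
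The function $g_\gamma$ depends only on edges incident to $V_\gamma$. Exchanging the two labels shows that $g_\gamma(x\oplus z)=g_\gamma(x)$. Hence $\hat g_\gamma(S)=0$ unless $S$ consists of edges incident to $V_\gamma$ and $|S\cap z|$ is even.

Each summand of $g_\gamma$ is a product of activities, times one of the factors
\[
\frac{\varphi_e(x)}{\varphi_e(x\cup z)},\qquad\frac{\varphi_e(y)}{\varphi_e(x\cup z)},\qquad\frac{\varphi_e(x)\varphi_e(y)}{\varphi_e(x\cup z)}
\]
for each $e\in E_\gamma$. These are functions of one edge with values in $(0,1]$, so their norms are at most $1$. Apply Lemma~\ref{lem:std}(ii) to the labelled polymers, with $q_\gamma=2^{|\gamma|}\|h_\gamma\|$ and $c=2/5$. This gives
\begin{equation}\label{eq:gsmall}
\sum_{\gamma\ni v}2^{|\gamma|}\|g_\gamma\|\le e^{2/5}-1<\frac12 .
\end{equation}

\emph{Step 2: opening edges.} For $\omega\supseteq z$ put $\rho(\omega)=t^z\prod_{e\in\omega\setminus z}t_e^2\prod_{e\notin\omega}(1-t_e^2)\ge0$. For every $E'\subseteq E$,
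\[
\sum_{\omega\supseteq x\cup z\cup E'}\rho(\omega)=t^z\prod_{e\in(x\cup E')\setminus z}t_e^2=t^xt^y\,\varphi_{E'}(x\cup z).
\]
Apply this to each term of \eqref{eq:merge}, with $E'=\bigcup_{\gamma\in\mathcal G}E_\gamma$. We get
\begin{equation}\label{eq:open}
W(x)W(y)=\sum_{\omega\supseteq x\cup z}\rho(\omega)\sum_{\mathcal G:\ \text{all }E_\gamma\subseteq\omega}\ \prod_{\gamma\in\mathcal G}g_\gamma(x).
\end{equation}

\emph{Step 3: removing the signs.} Write
\[
g_\gamma(x)=-\|g_\gamma\|+\sum_{S:\,\hat g_\gamma(S)\ne0}2|\hat g_\gamma(S)|\,\one\big[\chi_S(x)=\sgn\hat g_\gamma(S)\big],
\]
and expand the products in \eqref{eq:open}. Each polymer selects either one tie or the constant $-\|g_\gamma\|$. We sum over the polymers of the second type. Let $\Xi_\omega$ be the sum of Lemma~\ref{lem:std}(i) for the activities $-\|g_\gamma\|\,\one[E_\gamma\subseteq\omega]$. It does not depend on $x$, and it is positive by \eqref{eq:gsmall}. Thus \eqref{eq:pairA} holds with
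\[
\nu_z(\omega,\mathcal T)=\rho(\omega)\;\Xi_\omega\Big(V\setminus\bigcup_{(\gamma,S,s)\in\mathcal T}V_\gamma\Big)\prod_{(\gamma,S,s)\in\mathcal T}2|\hat g_\gamma(S)|\,\one\big[s=\sgn\hat g_\gamma(S)\big].
\]

\emph{Step 4: violated ties.} By Lemma~\ref{lem:std}(i), adding a tie $(\gamma,S,s)$ to a frame multiplies $\nu_z$ by at most $2^{|\gamma|+1}|\hat g_\gamma(S)|\,\one[s=\sgn\hat g_\gamma(S)]$. By \eqref{eq:gsmall}, the sum of these factors over all ties is at most $n$. Every frame counted in \eqref{eq:pairB} is obtained by adding at most three ties to a frame that $x$ fits. So the left side of \eqref{eq:pairB} is at most $1+n+n^2+n^3$ times the left side of \eqref{eq:pairA}. \qed

\subsection{Proof of Lemma \ref{lem:path}}

Let the ties be $(\gamma_i,S_i,s_i)$. Choose a root $r_i$ in each $\gamma_i$, and for each $v\in V_{\gamma_i}$ a path $P_v$ from $v$ to $r_i$ inside $\gamma_i$. If $v$ lies in no $\gamma_i$, call it \emph{free} and let $P_v$ be the empty path. All these paths lie in $\omega$.

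We build an auxiliary multigraph, with loops allowed, and call its edges \emph{links}. Its nodes are the free vertices, two nodes $(i,0)$ and $(i,1)$ for each tie, and a terminal $v^*$ for each $v\in\partial z$. The nodes $(i,0)$ and $(i,1)$ represent the vertex $r_i$, and $v^*$ represents $v$. Each link carries a walk in $\omega$:
\begin{itemize}
\item For each $e=uv\in z$ there is a link with one end at $u$ and one at $v$. Its walk is $P_u$ reversed, then $e$, then $P_v$.
\item For each $v\in\partial z$ there is a link with one end attached to $v^*$ and the other at $v$. Its walk is $P_v$.
\end{itemize}
An end at a free vertex is attached to that vertex. An end at a vertex of $\gamma_i$ is attached to $(i,0)$ or to $(i,1)$. We make these choices so that, for every link and every $i$,
\begin{equation}\label{eq:parity}
\#\{\text{ends of the link attached to }(i,1)\}\equiv\#\{\text{steps of its walk in }S_i\}\pmod2 .
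\end{equation}
This can clearly be arranged if the link has an end in $\gamma_i$. If it has none, its walk avoids $V_{\gamma_i}$, because the polymers are disjoint. The walk then avoids $S_i$, and both sides are zero. In all cases the walk of a link joins the vertices represented by its two nodes.

Let $d_z(v)$ be the degree of $v$ in $z$. The number of ends at $v$, not counting the end attached to $v^*$, is $d_z(v)+\one[v\in\partial z]$, which is even. So each $P_v$ is used an even number of times, and the sum modulo $2$ of all the walks is $z$. Summing \eqref{eq:parity} over the links shows that the degree of $(i,1)$ has the parity of $|z\cap S_i|$, which is even. The total degree of $(i,0)$ and $(i,1)$ is even, and so is the degree of each free vertex. Thus the terminals have degree one and all other nodes have even degree.

We can therefore partition the links into closed trails and trails that join two terminals. Traverse these trails one after another. Along each link follow its walk, and flip each edge as it is passed. Let $z_j\subseteq\omega$ be the result of the first $j$ flips. There are at most $m+n$ links, and each walk has fewer than $2n$ steps. So we reach $z$ within $L$ flips, and we pad the sequence with copies of $z$.

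A completed trail gives either a closed walk in $G$ or a walk between two vertices of $\partial z$. The traversed part of the current trail gives a single walk. Hence $|\partial z_j\setminus\partial z|\le2$.

Finally, consider the set of links completed by time $j$. In this set, the only non-terminal nodes that can have odd degree are the first node of the current trail and the last node reached. By \eqref{eq:parity}, the completed links meet $S_i$ an even number of times for every tie that owns neither of these two nodes. The link in progress can meet $S_i$ only if tie $i$ owns the last node reached or the next node. So $|z_j\cap S_i|$ is odd for at most three ties. \qed

\section{Proof of Theorem \ref{thm:anneal}}\label{app:anneal}

\emph{Accuracy.} Let $\mathcal Z_i=\sum_FW_i(F)\lambda^{|\partial F|}$. Each even set $A$ is the boundary of exactly $2^{m-n+1}$ edge sets, so $\mathcal Z_0$ is the prefactor in Algorithm~\ref{alg:anneal}. With exact samples, $\EE Y_i=\mathcal Z_{i+1}/\mathcal Z_i$ for $i<\ell$, and
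\[
\EE Y_\ell=Z_\emptyset/\mathcal Z_\ell\ge(1+\lambda B)^{-n}\ge1/e .
\]
We claim that $W_{i+1}/W_i\in[1/e,e]$. In the first stage this follows from the choice of $\ell_1$. For the second stage, let $\Phi^{(\alpha)}$ have activities $\alpha h_\gamma$, where $0\le\alpha\le1$. Lemma~\ref{lem:std}(i) gives $|\frac{d}{d\alpha}\log\Phi^{(\alpha)}(F)|\le\sum_\gamma2^{|\gamma|}\|h_\gamma\|\le n$, and the claim follows.

Each $Y_i$ thus has relative variance at most $e^2/s$. Their product has relative variance at most $\exp(e^2(\ell+1)/s)-1\le\varepsilon^2/100$. By Chebyshev's inequality, the relative error exceeds $\varepsilon/2$ with probability at most $1/25$. Inexact sampling adds at most $1/10$ to the failure probability. Evaluating the weights to a sufficiently small inverse-polynomial relative error adds at most another $1/10$, through the acceptance probabilities, and at most $\varepsilon/2$ to the error. The total failure probability is below $1/4$.

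\emph{Evaluating the weights.} We follow \cite{Bar,PR,HPR}. Fix $F$ and $\alpha$. Let $p_U(\zeta)$ be the sum $\Xi(U)$ whose items are the nonempty sets $U'\subseteq V$, with activities $\alpha\,a_{U'}(F)\zeta^{|U'|}$. Then $\Phi^{(\alpha)}(F)=p_V(1)$. The polynomial $p_V$ has degree at most $n$, and by Lemma~\ref{lem:std}(i) it has no zero with $|\zeta|\le2$. Truncating the Taylor series of $\log p_V$ at order $k$ therefore gives $\log p_V(1)$ to within $n2^{-k}$.

To compute this truncation, write $\log p_V=\sum_UL_U$, where $L_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\log p_{U'}$. As a formal series in the activities, $L_U$ consists of those monomials whose sets have union exactly $U$. Hence $L_U=O(\zeta^{|U|})$. Also $L_U=0$ if $U$ is disconnected, since $p_U$ then factorizes over the components of $U$. In bounded degree there are at most $ne^{O(k)}$ connected sets of size at most $k$. Each corresponding $L_U$ can be computed to order $k$ from \eqref{eq:rec} in $e^{O(k)}$ operations. A logarithmic $k$ gives inverse-polynomial error in polynomial time. \qed

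\medskip
We record a criterion for later use. Let $\Phi_U$ be the sum $\Phi$ restricted to polymers with $V_\gamma\subseteq U$. Equation \eqref{eq:rec} determines $a_U$ from the numbers $\Phi_{U'}$, $U'\subseteq U$, in $O(3^{|U|})$ operations. So $W$ is locally computable if each $\Phi_U(F)$ can be computed in time $e^{O(|U|)}$ times a polynomial.

\section{Proofs of Theorem \ref{thm:classical} and Corollary \ref{cor:2loop}}\label{app:classical}

For a set $I$ of additional factors, put $\kappa^I=\prod_{a\in I}\kappa_a$ and $P_I=\bigoplus_{a\in I}P_a$. Expand the products and use \eqref{eq:shift}. For every $A\subseteq V$,
\begin{align}
\EE_\sigma\Big[\sigma^A\prod_{uv}(1+t_{uv}\sigma_u\sigma_v)\prod_a(1+\kappa_a\sigma^{\partial P_a})\Big]
&=\sum_I\kappa^I\sum_{\partial F=A}t^{F\oplus P_I}\notag\\
&=\sum_{\partial F=A}t^F\sum_I\kappa^I\,\frac{\varphi_{P_I}(F)}{t^{P_I}}.\label{eq:cl}
\end{align}
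Split $I$ into connected components, using the supports $V_{\gamma_a}$. The inner sum is then $\Phi(F)$ for the activities
\[
h_\gamma(F)=\sum_{I\text{ connected},\ \bigcup_{a\in I}\gamma_a=\gamma}\ \frac{\kappa^I}{t^{P_I}\,\varphi_{E_\gamma\setminus P_I}(F)} .
\]
Each summand has norm at most $\prod_{a\in I}c_a$. Indeed, an edge of $P_I$ costs $t_e^{-1}$ and lies on some route $P_a$. An edge of $E_\gamma\setminus P_I$ costs $t_e^{-2}$, and it lies either in some $E_{\gamma_a}\setminus P_a$ or on at least two routes. Lemma~\ref{lem:std}(ii) with $q_a=4^{|\gamma_a|}c_a$ now gives $\sum_{\gamma\ni v}4^{|\gamma|}\|h_\gamma\|\le e^{1/6}-1<1/5$. So $W$ is admissible.

By \eqref{eq:cl}, $Z_\emptyset$ is the desired quantity, and $Z_A/Z_\emptyset$ is the Gibbs expectation of $\sigma^A$, which is at most $1$. To compute $\Phi_U$, we need $\sum_{I:\,P_I=P}\kappa^I$ for each edge set $P$ inside $U$, where $I$ is restricted to factors with $V_{\gamma_a}\subseteq U$. These $2^{O(|U|)}$ numbers can be updated one factor at a time. Theorem~\ref{thm:anneal} with $B=1$ proves Theorem~\ref{thm:classical}.

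For the corollary, apply the theorem to each component of the graph of positive edges, with $t_e=w_e$, $\kappa_a=w_a$ and $\gamma_a=P_a$. To bound the average sign, put $J_a=\tanh^{-1}|w_a|$ and
\[
y(s)=\log\EE_\sigma\Big[\prod_{w_{uv}>0}(1+w_{uv}\sigma_u\sigma_v)\,\exp\Big(s\sum_aJ_a\sigma^{\partial P_a}\Big)\Big].
\]
The average sign equals $e^{y(-1)-y(1)}$, and $y'(s)=\sum_aJ_a\langle\sigma^{\partial P_a}\rangle_s$. For $s\in[-1,0]$ the hypothesis of the theorem holds, so \eqref{eq:cl} and $W>0$ give $y'(s)\ge0$. For $s\in[0,1]$ the model is ferromagnetic. Its correlations increase with the couplings \cite{Gri}, so $\langle\sigma^{\partial P_a}\rangle_s\ge\tanh(sJ_a)$. Integrating gives $y(1)-y(-1)\ge\sum_a\log\cosh J_a$, which is the claimed bound. \qed

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

Put $M_A=\EE_\tau[\prod_{v\in A}f_v\prod_e(1+K_e)]$. Since $1+K_e\ge0$, we have $M_A\le B^{|A|}Z_{\rm Loop}$. Expand the product, choosing $R_e$ on a set $D$ and $t_{uv}f_uf_v$ on a set $F'\subseteq E\setminus D$. Let $k_v=d_{F'}(v)+\one[v\in A]$.

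The expectation factorizes over the components $\gamma$ of $D$ and the vertices not touched by $D$. By symmetry, it vanishes unless $k_v$ is even at each untouched vertex and $\sum_{v\in V_\gamma}k_v$ is even for each $\gamma$. Fix a spanning tree $T_\gamma$ of every polymer. These parity conditions hold exactly when $F'$ can be completed, by adding edges of the trees $T_\gamma$, to a set $F$ with $\partial F=A$. The completion is unique.

An untouched vertex contributes $\EE_\tau f_v^{k_v}=\alpha_v(F)$, where $\alpha_v(F)=\EE_\tau f_v^4\ge1$ if $d_F(v)=3$, and $\alpha_v(F)=1$ otherwise. Therefore
\begin{equation}\label{eq:MA}
M_A=\sum_{\partial F=A}W(F)\prod_{v\in V}\alpha_v(F),
\end{equation}
where single vertices have activity zero and, for $E_\gamma\ne\emptyset$,
\[
h_\gamma(F)=\frac{\one[F\cap E_\gamma\subseteq T_\gamma]\ \EE_\tau\big[\prod_{e\in E_\gamma}R_e\prod_{v\in V_\gamma}f_v^{k_v}\big]}{t^{F\cap E_\gamma}\,\varphi_{E_\gamma}(F)\prod_{v\in V_\gamma}\alpha_v(F)},\qquad k_v=d_{F\setminus E_\gamma}(v)+\one[v\in\partial F].
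\]
Let $j=|E_\gamma|$, so that $|\gamma|\le2j$. We have $k_v\le3$, and the denominator is at least $\prod_{e\in E_\gamma}t_e^2$. Hence $|h_\gamma|\le10^{-4j}$. The function depends only on the at most $6j$ edges incident to $V_\gamma$, so $\|h_\gamma\|\le8^j10^{-4j}$. At most $9^j$ polymers with $j$ edges contain a given vertex, since each is traced out by a walk of length $2j$ from that vertex. Thus
\[
\sum_{\gamma\ni v}4^{|\gamma|}\|h_\gamma\|\le\sum_{j\ge1}(9\cdot16\cdot8\cdot10^{-4})^j<\frac15 .
\]
So $W$ is admissible, and hence positive. It is locally computable by direct summation. By \eqref{eq:MA}, $Z_\emptyset=Z_{\rm Loop}$ and $Z_A\le M_A\le B^{|A|}Z_\emptyset$. Theorem~\ref{thm:anneal} applies. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\PZ^A=\prod_{v\in A}\PZ_v$, and similarly $\PX^N$. The following lemma contains the resummation.

\begin{lemma}\label{lem:quantum}
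Let $G$ have maximum degree at most a constant $d$, and let
\[
H=-\sum_{uv\in E}J_{uv}\PZ_u\PZ_v-\sum_a\kappa_aQ_a,\qquad Q_a=\PZ^{\partial P_a}\PX^{N_a},
\]
be Hermitian. Here $J_e>0$, $\kappa_a\in\mathbb R$, and $P_a\subseteq E_{\gamma_a}$ and $N_a\subseteq V_{\gamma_a}$ for a polymer $\gamma_a$. Let $M\ge3$ be an integer, and put $\delta=\beta/M$, $t_e=\tanh(\delta J_e)$ and $\Lambda=8\cdot17^d$. Suppose that
\begin{equation}\label{eq:qcond}
\sum_{a:\,\gamma_a\ni v}\frac{\delta\,|\kappa_a|\,\Lambda^{|\gamma_a|}}{(t^{E_{\gamma_a}})^2}\le\frac1{6(d+1)}\qquad\text{for all }v.
\end{equation}
Then $\Tr e^{-\beta H}$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $M$, $\delta\max_eJ_e$, $\log t_{\min}^{-1}$ and $1/\varepsilon$.
\end{lemma}

We first deduce the theorem. Let $\eta\le1$ and $d=\Delta+2$.

\emph{High temperature.} Mann and Minko \cite{MM} consider sums of Hermitian terms of norm at most $1$ on a multihypergraph of maximum degree $\Delta'$ and rank $r'$. They give a deterministic fully polynomial approximation scheme for the partition function when $|\beta|\le1/(e^4\Delta'\binom{r'}2)$. Applied to $H/J$, this covers all $\beta\le\beta_0$, where $\beta_0=\beta_0(\Delta,r,J)>0$.

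Fix $\delta_0\in(0,\beta_0/2]$ with $\delta_0J\Lambda\le1/(12(d+1))$. From now on let $\beta>2\delta_0$ and $M=\lceil\beta/\delta_0\rceil$. Then $M\ge3$ and $\delta_0/2\le\delta\le\delta_0$.

\emph{The case $\mu=0$.} The matrices $\PZ^A\PX^N$ with $A,N\subseteq U$ form an orthogonal basis of the real matrices on $U$. In this basis $O_U$ has real coefficients of magnitude at most $\eta$. Only even sets $A$ occur, because $O_U$ commutes with $\PX^V$. For each such monomial, let $\gamma_a$ be a spanning tree of $U$, and let $P_a$ be the subset of its edges with $\partial P_a=A$. Each transverse field is a further term, whose polymer is a single vertex.

By the choice of $\delta_0$, the transverse field uses at most half of the bound in \eqref{eq:qcond}. The number of other terms at $v$ is bounded in terms of $\Delta$ and $r$, and the edges of their polymers have $t_e\ge\tanh(\delta_0/2)$. So \eqref{eq:qcond} holds once $\eta=\eta(\Delta,r,J)$ is small enough.

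\emph{The case $\mu\ne0$.} Add a qubit $v'$ for each vertex $v$, and join the new qubits in a path with couplings $J_*$. Replace each nonzero term $\mu_v\PZ_v$ by $\mu_v\PZ_v\PZ_{v'}$, which is a new edge. If $O_U$ has monomials with $|A|$ odd, fix $v\in U$ with $\mu_v\ge1$. Multiply all those monomials by $\PZ_{v'}$, and add the edge $vv'$ to their polymers. Their sum $(O_U-\PX^VO_U\PX^V)/2$ is Hermitian, so the new Hamiltonian $H'$ is Hermitian. The new graph has degree at most $d$, and every edge of every $\gamma_a$ still has coupling at least $1$. So \eqref{eq:qcond} holds for small $\eta$, whatever $J_*$ is.

The $\PZ_{v'}$ commute with $H'$. Fix their values $g\in\{\pm1\}^V$, and let $H(g)$ be the resulting Hamiltonian on the original qubits, without the path couplings. If $g$ has $k(g)$ sign changes along the path, then
\[
\Tr e^{-\beta H'}=\sum_ge^{\beta J_*(n-1-2k(g))}\,\Tr e^{-\beta H(g)}.
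\]
The two constant vectors $g$ give $H$ and $\PX^VH\PX^V$. For every $g$, the operator norm of $H(g)-H$ is at most $cn$, where $c=c(\Delta,r,J)$. Take $J_*=cn+(n+\log(4/\varepsilon))/\beta$. The non-constant $g$ then have relative weight at most $2^ne^{\beta cn-2\beta J_*}\le\varepsilon/4$. Thus $\Tr e^{-\beta H'}$ equals $2e^{\beta J_*(n-1)}\Tr e^{-\beta H}$ up to relative error $\varepsilon/4$. We apply Lemma~\ref{lem:quantum} to $H'$ with accuracy $\varepsilon/2$.

\emph{Ground energy.} The quantity $-\beta^{-1}\log\Tr e^{-\beta H}$ is within $\beta^{-1}n\log2$ of the ground energy. It suffices to take $\beta=2n/\varepsilon$ and estimate the trace within a factor of $2$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:quantum}}

We use the orthonormal basis $|b\rangle$, $b\subseteq V$, in which $\PX^N|b\rangle=(-1)^{|N\cap b|}|b\rangle$ and $\PZ^A|b\rangle=|b\oplus A\rangle$.

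\emph{Step 1: expanding one slab.} Let $H_0=-\sum J_{uv}\PZ_u\PZ_v$. The Dyson series is
\[
e^{-\delta H}=\int d\xi\ \kappa^\xi\,e^{-(\delta-s_k)H_0}Q_{a_k}e^{-(s_k-s_{k-1})H_0}\cdots Q_{a_1}e^{-s_1H_0}.
\]
Here $\xi=\{(a_i,s_i)\}_{i\le k}$ is a finite set of \emph{events}, and $\kappa^\xi=\prod_i\kappa_{a_i}$. The symbol $\int d\xi$ sums over $k\ge0$ and the $a_i$, and integrates over $0<s_1<\dots<s_k<\delta$. The series converges absolutely. After all factors $\PX$ are moved to the right, the operator in the integrand becomes
\[
\sgn(\xi)\;\PZ^{\partial P_\xi}\prod_{e=uv}\exp(\vartheta_eJ_e\PZ_u\PZ_v)\;\PX^{N_\xi},
\]
where $P_\xi=\bigoplus_iP_{a_i}$, $N_\xi=\bigoplus_iN_{a_i}$, and
\[
\sgn(\xi)=\prod_{i<j}(-1)^{|N_{a_j}\cap\partial P_{a_i}|},\qquad\vartheta_e=\int_0^\delta\prod_{i:\,s_i>s}(-1)^{|N_{a_i}\cap e|}\,ds\ \in[-\delta,\delta].
\]
Expand each exponential as $\cosh(\vartheta_eJ_e)+\sinh(\vartheta_eJ_e)\PZ_u\PZ_v$, and denote the set of edges that take the second term by $F\oplus P_\xi$. With $C=\prod_e\cosh(\delta J_e)$, we obtain
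\begin{equation}\label{eq:slab}
e^{-\delta H}|b\rangle=C\sum_{F\subseteq E}t^F\,\Phi(F,b)\,|b\oplus\partial F\rangle,
\end{equation}
where
\begin{gather*}
\Phi(F,b)=\int d\xi\ \kappa^\xi\sgn(\xi)\,(-1)^{|N_\xi\cap b|}\prod_{e\in E}r_e(F),\\
r_e(F)=\frac1{t_e^{\one[e\in F]}\cosh(\delta J_e)}\times\begin{cases}\cosh(\vartheta_eJ_e),&e\notin F\oplus P_\xi,\\ \sinh(\vartheta_eJ_e),&e\in F\oplus P_\xi.\end{cases}
\end{gather*}

\emph{Step 2: polymers.} Fix $\xi$, and let $E_\xi=\bigcup_iE_{\gamma_{a_i}}$. Each $r_e$ is a function of the single edge $e$. For $e\in E_\xi$, write $r_e=\varphi_e\cdot(r_e/\varphi_e)$. Since $t_e^{\one[e\in F]}\varphi_e(F)\ge t_e^2$, we have $\|r_e/\varphi_e\|\le t_e^{-2}$.

For $e\notin E_\xi$ we have $e\notin P_\xi$, and we write $r_e=1+\varphi_ek_e$. If $e\in F$, then $|r_e|\le1$. If $e\notin F$, then $1\ge r_e\ge(1-t_e^2)^{1/2}\ge1-t_e^2$. Hence $\|k_e\|\le2$, with no dependence on $t_e$. Moreover $k_e=0$ unless $e$ touches some $\gamma_{a_i}$, since otherwise $\vartheta_e=\delta$.

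Expand $\prod_{e\notin E_\xi}(1+\varphi_ek_e)$ as a sum over sets $D\subseteq E\setminus E_\xi$ of edges that touch the $\gamma_{a_i}$. Split the union of the $\gamma_{a_i}$ and the edges of $D$ into connected components. For an edge $e$ of a component, $r_e$ depends only on events whose polymers contain an endpoint of $e$. Those events belong to the same component. Likewise, $\sgn(\xi)$ involves only pairs of events whose polymers meet. The integrand therefore factorizes over the components, and so does the measure $d\xi$. Conversely, any collection of vertex-disjoint components combines into one pair $(\xi,D)$. It follows that
\[
\Phi(F,b)=\sum_{\mathcal G}\prod_{\gamma\in\mathcal G}\varphi_{E_\gamma}(F)\,h_\gamma(F,b),
\]
where
\[
h_\gamma(F,b)=\int d\xi\sum_D\one[\text{the union is }\gamma]\ \kappa^\xi\sgn(\xi)(-1)^{|N_\xi\cap b|}\prod_{e\in E_\xi}\frac{r_e}{\varphi_e}\prod_{e\in D}k_e .
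\]
This function depends only on $F\cap E_\gamma$ and $b\cap V_\gamma$.

\emph{Step 3: admissibility.} We take norms in the joint variable $(F,b)$, so that $(-1)^{|N_\xi\cap b|}$ has norm $1$. Assign each edge of $D$ to an event whose polymer it touches. Each event then becomes an item $(a,D')$, where $D'$ is a set of edges incident to $V_{\gamma_a}$. The support of this item consists of $V_{\gamma_a}$ and the endpoints of $D'$, and has size at most $|\gamma_a|+|D'|$. Put
\[
q_{(a,D')}=4^{|\gamma_a|+|D'|}\cdot\frac{\delta|\kappa_a|}{(t^{E_{\gamma_a}})^2}\cdot2^{|D'|}.
\]
The ordered times of $k$ events fill a volume $\delta^k/k!$. So $\sum_{\gamma\ni v}4^{|\gamma|}\|h_\gamma\|$ is at most the sum over connected multisets in Lemma~\ref{lem:std}(ii). If an item covers $v$, then $\gamma_a$ contains $v$ or a neighbor of $v$. Also $\sum_{D'}16^{|D'|}\le17^{d|\gamma_a|}$. By \eqref{eq:qcond}, the hypothesis of Lemma~\ref{lem:std}(ii) holds with $c=1/6$. Hence
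\[
\sum_{\gamma\ni v}4^{|\gamma|}\|h_\gamma\|\le e^{1/6}-1<\frac15 .
\]

\emph{Step 4: stacking the slabs.} Let $\widehat G$ consist of $M$ copies of $G$, called layers and indexed cyclically. Join each vertex to its copy in the next layer by a vertical edge with $t=1$. An edge set $\widehat F$ of $\widehat G$ is a sequence $(F_i,b_i)_{i\le M}$, where $F_i$ is its part in layer $i$ and $b_i\subseteq V$ records its vertical edges between layers $i-1$ and $i$. Define
\[
W(\widehat F)=\prod_{i=1}^Mt^{F_i}\,\Phi(F_i,b_i).
\]
Each polymer lies in one layer, and its activity depends only on edges of $\widehat G$ incident to it. By Step 3, $W$ is admissible on $\widehat G$, which has degree at most $d+2$.

For a vertex set $A=(A_1,\dots,A_M)$ of $\widehat G$, the condition $\partial\widehat F=A$ says that $b_{i+1}=b_i\oplus\partial F_i\oplus A_i$ for all $i$. So \eqref{eq:slab} gives
\[
C^MZ_A=\Tr\big[\PZ^{A_M}e^{-\delta H}\cdots\PZ^{A_1}e^{-\delta H}\big].
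\]
In particular, $C^MZ_\emptyset=\Tr e^{-\beta H}$. The $\PZ^{A_i}$ are unitary and $e^{-\delta H}$ is positive definite. H\"older's inequality for Schatten norms therefore bounds the trace above by $\Tr[(e^{-\delta H})^M]$. Thus $Z_A\le Z_\emptyset$.

\emph{Step 5: local computability.} The restricted sum $\Phi_U$ factorizes over the layers, so let $U$ lie in one layer. By Step 2, $\Phi_U(F,b)$ is the function $\Phi$ of the Hamiltonian $H_U$ that keeps only the edges inside $U$ and the terms with $V_{\gamma_a}\subseteq U$. Here $F$ and $b$ are restricted to $U$.

Give each edge $e$ inside $U$ an auxiliary qubit, with bit flip $\mathsf F_e$. Form $\widetilde H_U$ from $H_U$ by multiplying each edge term $\PZ_u\PZ_v$ by $\mathsf F_{uv}$, and each $Q_a$ by $\prod_{e\in P_a}\mathsf F_e$. The $\mathsf F_e$ commute with all terms, and in the calculation of Step 1 they record the set $F$. Hence
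\[
\langle b\oplus\partial F,\,F|\,e^{-\delta\widetilde H_U}\,|b,\emptyset\rangle=t^F\,\Phi_U(F,b)\prod_{e\subseteq U}\cosh(\delta J_e).
\]
The matrix has dimension $2^{O(|U|)}$, so its exponential can be computed from the Taylor series within the required time. Theorem~\ref{thm:anneal} with $B=1$ completes the proof. \qed

\end{document}
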